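# A Few Probe Vectors make SGD Robust in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting training samples by their loss is a cheap way to protect SGD from outliers, but its worst-case bias grows with the dimension. Spectral filters avoid this growth, at a memory cost that is not a constant multiple of SGD's. We show that both advantages can be had at once. Our rule keeps a sample when its loss changes little along a few stored directions, which we call probes.

Two probes always suffice: every local maximum of an explicit function of two vectors gives the optimal, dimension-free bias $O(\sigma\sqrt\epsilon)$ under an $\epsilon$ fraction of arbitrary outliers. For every fixed $\delta>0$, we then give a one-pass method that attains this bias with $O(d)$ memory and $O(d)$ time per sample. Its sample complexity is within a factor $O(r^\delta)$ of SGD on clean data, where $r$ is the effective dimension. In contrast, no update rule based on a bounded number of samples has dimension-free bias.

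## 1 Introduction

We consider the convex learning problem

$$\min_{w\in\mathcal W}\;F(w),\qquad F(w)=\mathbb E_{f\sim P}\,f(w),\qquad \mathcal W\subseteq\mathbb R^d ,$$

and the stochastic gradient update

$$w_{t+1}=w_t-\eta\nabla f_t(w_t).$$

This update stores a constant number of vectors and spends $O(d)$ time on each sample. We ask how robust a method can be within that budget when an $\epsilon$ fraction of the sampled losses are arbitrary.

Shah, Wu and Sanghavi [1] proposed one such method, MKL-SGD, which draws $k$ samples and steps along the one with the smallest loss. Their error bound applies in a region where every outlier has a larger loss than every inlier. They set aside the adversarial model of spectral methods [4, 5], whose cost they wished to avoid, and left the worst-case analysis of the noisy setting open.

Two scales matter in that setting. Let $\sigma$ be the size of an inlier gradient in any one direction, and let $G$ be its norm. The ratio $r=G^2/\sigma^2$ is an effective dimension, and is of order $d$ for isotropic features. Outliers with ordinary losses and ordinary gradient norms can bias the update by $\epsilon G$. The best possible bias is of order $\sigma\sqrt\epsilon$.

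Our method, Probe-SGD, stores a constant number $L$ of matrices $V_1,\dots,V_L\in\mathbb R^{d\times3}$, whose columns are the probes. It keeps a sample with gradient $x$ when $\omega(x)=1$, where

$$\omega(x)=\mathbf 1\big\{\|x\|\le G\ \text{ and }\ \|V_\ell^\top x\|<1\text{ for all }\ell\big\}.\tag{1}$$

> **Algorithm 1: Probe-SGD**
>
> 1. Choose $w_1\in\mathcal W$.
> 2. For $t=1,\dots,T$:
>    - Train the probes on fresh gradients at $w_t$ (Algorithm 2).
>    - Stream $r$ more gradients $x_i$ at $w_t$ and accumulate $\hat g_t=\frac1r\sum_i\omega(x_i)x_i$.
>    - Set $w_{t+1}=\mathrm{Proj}_{\mathcal W}(w_t-\eta\hat g_t)$.
> 3. Return $\bar w=\frac1T\sum_t w_t$.

The analysis rests on one observation: *a random update of the probes moves the score $V_\ell^\top x$ of every sample by an isotropic step, and a random walk in three dimensions spends only a bounded expected time in the unit ball.* Many filtering steps can therefore be added into the same three vectors. A rejected outlier may be accepted again later, but it cannot keep returning.

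**Our Contributions**

- **Few samples are not enough.** Every update computed from $k$ samples has worst-case bias at least $\frac14\min\{\sigma,\epsilon G/k^2\}$, even if it sees the entire loss functions (Theorem 1).
- **Two probes are enough.** We give a non-concave objective over $\mathbb R^{d\times2}$ whose local maxima all select samples with bias at most $(1+\sqrt2)\sigma\sqrt\epsilon$ (Theorem 2). No condition on the initialization or the location of the outliers is needed.
- **Optimal robustness at the per-sample cost of SGD.** This is our main result (Theorems 3 and 4). For every $\delta\in(0,1)$, Probe-SGD stores $O(1/\delta)$ vectors. After one pass over $n$ samples, on a domain of diameter $D$, it satisfies
$$\mathbb EF(\bar w)-\min F\;\le\;O\big(\sigma D\sqrt{\epsilon/\delta}\,\big)+O_\delta\big(r^{\delta/2}\,GD/\sqrt n\,\big).$$
To our knowledge, no earlier one-pass method has dimension-free error with $O(d)$ memory, even for mean estimation.
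- **Linear convergence.** For strongly convex problems, the method converges linearly from any starting point to a neighborhood of the optimum. In the noiseless setting it converges to the optimum itself (Corollary 1).

## 2 Related Work

We group the earlier work under four headings.

**Selection by loss.** MKL-SGD [1], iterative trimming [3] and the quantile rule of Haddock, Ma and Rebrova [2] rank samples by their current loss. They cannot distinguish outliers whose losses are distributed like those of the inliers. Rule (1) uses directional derivatives of the loss instead.

**Robust optimization.** Sever [4] and robust gradient estimation [5] obtain dimension-free or nearly dimension-free error from the spectral methods of [9, 10]. Gao, Lowy, Zhou and Wright [6] determined the minimax rate up to logarithms. These methods store or revisit a batch whose size grows at least linearly with the dimension, as does the nearly linear time filter of [8].

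The closest result is the streaming algorithm of Diakonikolas, Kane, Pensia and Pittas [7]. It uses $d\cdot\mathrm{polylog}(d/\epsilon)$ memory, because each filtering round keeps its own sketch, and a number of samples quadratic in $d$. For fixed $\epsilon$, we reduce the memory to $O(d)$ and the number of samples to $d^{1+\delta}$.

**Landscapes of robust estimation.** Benign landscapes are known for spectral objectives with one weight per sample [11, 12, 13]. Our objective has $2d$ variables and is a plain average over samples. In that respect it resembles the discriminators of Gao, Liu, Yao and Zhu [14], whose guarantees concern global optima.

**Sources of the techniques.** Bounding the bias by the second moment of the selected samples is the basis of filtering [9]. Theorem 2 was suggested by Ball's complex plank theorem [15] and its proof by maximizing a product of linear forms [16]. Its objective is a rank-two factorization in the sense of [17].

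Our layers shrink a high-variance subspace, as in [10], and their inner loop consists of damped Kaczmarz steps [18]. Theorem 1 uses Markov's polynomial inequality in the manner of [19]. A different lower bound for aggregation without memory, which does not grow with the dimension, appears in [20].

## 3 Problem Setup

Samples are drawn independently from

$$Q=(1-\epsilon)P+\epsilon H,\qquad 0<\epsilon<1,$$

where $P$ is the inlier distribution and $H$ is arbitrary. Outlier losses need not be convex, smooth or bounded.

The finite-sum model of [1] is the case where $P$ and $H$ are uniform on the good and bad samples of a dataset. The bad samples may then depend on the good ones in any way.

When $w$ is fixed, we write $x=\nabla f(w)$ and use $P,H,Q$ also for the laws of $x$. Memory is counted in real numbers, and time in arithmetic operations and gradient evaluations.

**Assumption 1 (Overall loss).** The set $\mathcal W$ is closed and convex with diameter at most $D$. The function $F$ is convex, and $\mathbb E_P\,x=\nabla F(w)$. Subgradients are allowed.

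**Assumption 2 (Inlier gradients).** There are known $G\ge\sigma>0$ such that, at every $w\in\mathcal W$,

$$\mathbb E_P\,xx^\top\preceq\sigma^2I,\qquad P(\|x\|>G)\le\epsilon .$$

The first condition is the noncentral moment assumption of [6]. The second follows from it with $G^2=d\sigma^2/\epsilon$, and often holds with a smaller $G$. We set $r=G^2/\sigma^2$. Corollary 1 allows the gradients to grow with the distance to the optimum.

The following standard lemma says what a selection rule must achieve.

**Lemma 1.** For every function $\omega:\mathbb R^d\to[0,1]$,

$$\big\|\mathbb E_Q[\omega x]-(1-\epsilon)\nabla F(w)\big\|\le\sqrt{\epsilon\,\|\mathbb E_Q[\omega^2xx^\top]\|}+\sigma\sqrt{\mathbb E_P[1-\omega]}.$$

It is therefore enough to keep most inliers and to make the second moment of the selected samples small. All proofs are in the Appendix.

## 4 Understanding Selection by Probes

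### 4.1 Rules that see only $k$ samples

Consider the linear losses $f(w)=\langle x,w\rangle$ at $w=0$. All losses are equal, so a rule based on loss values cannot favor the inliers. Outliers with $x=Ge_1$ then cause bias $\epsilon G$, whatever the value of $k$. For bounded $k$, looking at the gradients does not fix this.

**Theorem 1 (Bias of $k$-sample rules).** Let $d\ge\lceil r\rceil$ and fix $w$. Let $\mathcal A(f_1,\dots,f_k)\in\mathbb R^d$ be any integrable, possibly randomized, function of $k$ sampled losses. There are distributions $P,H$ on linear losses, with $P$ satisfying Assumption 2, such that

$$\big\|\mathbb E_{Q}\,\mathcal A(f_1,\dots,f_k)-\nabla F(w)\big\|\ \ge\ \tfrac14\min\{\sigma,\ \epsilon G/k^2\}.$$

This covers MKL-SGD, clipping, medians and spectral filtering within a minibatch. For small $\epsilon$, a step with bias $O(\sigma\sqrt\epsilon)$ must use information from $\Omega((\epsilon r)^{1/4})$ samples. The probes hold that information without holding the samples.

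### 4.2 Two probes

For $z\in\mathbb R^2$ and $V\in\mathbb R^{d\times2}$, define

$$\rho_2(z)=\begin{cases}\|z\|^2&\|z\|\le1,\\ 1+\log\|z\|^2&\|z\|>1,\end{cases}\qquad \Phi(V)=\mathbb E_Q\,\rho_2(V^\top x)-\lambda\|V\|_F^2 .$$

We assume here that $\mathbb E_Q\log(1+\|x\|)<\infty$, which holds for any finite dataset. Then $\Phi$ is finite and has a maximizer.

**Theorem 2 (No bad local maxima).** Let Assumption 2 hold and let $\lambda>\sigma^2$. Let $V$ be any local maximum of $\Phi$, and put $\omega(x)=\mathbf 1\{\|V^\top x\|<1\}$. Then

$$\mathbb E_Q[\omega\,xx^\top]\preceq\lambda I,\qquad \|V\|_F^2\le\frac{\epsilon}{\lambda-\sigma^2}.$$

For $\lambda=2\sigma^2$, at most an $\epsilon$ fraction of the inliers is rejected, and

$$\big\|\mathbb E_Q[\omega x]-(1-\epsilon)\nabla F(w)\big\|\le(1+\sqrt2)\,\sigma\sqrt\epsilon .$$

In particular, if the expected selected gradient vanishes at $w$, then $\|\nabla F(w)\|\le(1+\sqrt2)\sigma\sqrt\epsilon/(1-\epsilon)$. This holds at every such fixed point, and it does not use convexity.

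**Effect of the number of probes.** One probe cannot give the second-moment bound. Let the inliers be $N(0,\sigma^2I)$, and let the outliers be uniform on a centered circle of radius $G$. A slab $|\langle v,x\rangle|<1$ that keeps half the inliers has $\|v\|=O(1/\sigma)$. It then keeps an $\Omega(\sigma/G)$ fraction of the circle, so the selected second moment has norm $\Omega(\epsilon G\sigma)$.

**Effect of the inlier tails.** Let $P=N(m,I)$ with $\|m\|^2\le\epsilon\log(1/\epsilon)$ and $\epsilon\le1/4$. Take $\lambda=1+C\epsilon\log(1/\epsilon)$ for a large constant $C$. Theorem 2 and the Gaussian tail bound show that at most an $\epsilon$ fraction of the inliers is rejected. The selected inliers then contribute $1-O(\epsilon\log(1/\epsilon))$ to the second moment in every direction. This leaves $O(\epsilon\log(1/\epsilon))$ for the outliers, and the bias improves to $O(\epsilon\sqrt{\log(1/\epsilon)})$.

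A smooth variant shows that approximate local maxima suffice.

**Lemma 2.** Let Assumption 2 hold, and suppose $\|x\|\le G$ under $Q$. Define

$$\tilde\Phi(V)=\mathbb E_Q\log(1+\|V^\top x\|^2)-2\sigma^2\|V\|_F^2 .$$

If $\|\nabla\tilde\Phi(V)\|_F\le\sigma\sqrt\epsilon$ and $\nabla^2\tilde\Phi(V)\preceq2\sigma^2I$, then the weights $\omega(x)=1/(1+\|V^\top x\|^2)$ satisfy

$$\big\|\mathbb E_Q[\omega x]-(1-\epsilon)\nabla F(w)\big\|\le3.1\,\sigma\sqrt\epsilon .$$

Such points are the approximate second-order stationary points that perturbed gradient methods are designed to find [21]. For a nearly optimal sample complexity we use a different training procedure, whose analysis is self-contained.

## 5 Convergence Rates

Fix an integer $L\ge1$. Enlarging $G$ preserves Assumption 2. At the cost of a factor in $r$ that depends only on $L$, we may therefore assume $r=J^L$ for an integer $J\ge J_0(L)$, where $J_0(L)$ is a sufficiently large constant. Set

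$$\alpha=\frac1{20L},\qquad a=J^{\alpha-1},\qquad \Lambda_\ell=\frac{2\sigma^2}{\alpha}(1+10\alpha)^\ell,\qquad \gamma_\ell=\frac{\epsilon J^{\ell-6}}{G^2}.$$

Below, $\omega$ always denotes rule (1) for the current probes, and $\Sigma=\mathbb E_Q[\omega\,xx^\top]$.

> **Algorithm 2: Training the probes at a fixed $w$**
>
> 1. Set $V_1=\dots=V_L=0$.
> 2. For each layer $\ell=1,\dots,L$, draw $n_\ell$ uniformly from $\{0,\dots,J^8-1\}$ and repeat $n_\ell$ times:
>    - Let $y=\mathrm{Direction}(\Lambda_\ell)$, and draw $\zeta$ uniformly from the unit sphere of $\mathbb R^3$.
>    - Set $V_\ell\leftarrow V_\ell+\sqrt{\gamma_\ell}\,y\zeta^\top$.
>
> **Direction$(\Lambda)$**
>
> 1. Set $B=\lceil J^3G^2\log J/\Lambda\rceil$ and $h=\log J/(B\Lambda)$.
> 2. Draw $y\sim N(0,I_d)$, and draw $j$ uniformly from $\{1,\dots,J\}$.
> 3. Repeat $j$ times:
>    - Set $y'\leftarrow y$.
>    - For each of $B$ fresh gradients $x$, set $y'\leftarrow y'-h\,\omega(x)\langle x,y'\rangle x$.
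>    - Set $y\leftarrow y-y'$.
> 4. Return $(1+a)^{(j-J)/2}\,y$.

The inner loop erases the components of $y'$ along the large eigenvalues of $\Sigma$, so the difference $y-y'$ retains them. Given $j$ and the sampled gradients, the output is a centered Gaussian vector. Call its covariance $X$, and let $M=\mathbb EX$, with the probes held fixed. Write $\tau_\Lambda(\Sigma)$ for the sum of the eigenvalues of $\Sigma$ that exceed $\Lambda$.

**Lemma 3 (Directions).** The output of Direction$(\Lambda)$ satisfies:

1. $\mathbb E(u^\top Xu)^2\le2\|u\|^4$ for every fixed $u$;
2. $\operatorname{tr}(M\Sigma)\ge\tau_\Lambda(\Sigma)/(16J)$;
3. $\operatorname{tr}(M\Sigma)\ge(1-3\alpha)\Lambda\operatorname{tr}M-\sigma^2J^{-3}$.

So the direction covers the whole high-variance subspace and has little energy far below the threshold. Each layer uses such directions to shrink the large eigenvalues, which lets the next layer take larger steps.

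**Lemma 4 (One layer).** Suppose $\mathbb E\,\tau_{\Lambda_{\ell-1}}(\Sigma)\le G^2J^{1-\ell}$ at the start of layer $\ell$. Then at its end,

$$\mathbb E\,\tau_{\Lambda_\ell}(\Sigma)\le G^2J^{-\ell},\qquad \sigma^2\,\mathbb E\|V_\ell\|_F^2\le5\epsilon .$$

**Theorem 3 (Robust selection with $O(L)$ vectors).** Under Assumption 2, Algorithm 2 reads at most $L\,r^{1+13/L}$ samples, each once. It stores $3L+O(1)$ vectors and takes $O(Ld)$ time per sample. Its output satisfies

$$\mathbb E\|\Sigma\|\le67L\sigma^2,\qquad \mathbb E\,P(\omega=0)\le6L\epsilon,$$

and

$$\Big(\mathbb E\big\|\mathbb E_Q[\omega x]-\nabla F(w)\big\|^2\Big)^{1/2}\le12\,\sigma\sqrt{L\epsilon}.$$

**Theorem 4 (Excess risk).** Under Assumptions 1 and 2, Probe-SGD with $\eta=D/(17\sigma\sqrt T)$ satisfies

$$\mathbb EF(\bar w)-\min_{\mathcal W}F\le12\,\sigma D\sqrt{L\epsilon}+\frac{18\,\sigma D}{\sqrt T}.$$

It uses $O(Ld)$ memory, $O(Ld)$ time per sample, and $O_L(T\,r^{1+13/L})$ samples.

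Taking $L=\lceil13/\delta\rceil$ gives the bound in the introduction. Its second term exceeds the rate $GD/\sqrt n$ of SGD on clean data by a factor $O_\delta(r^{\delta/2})$.

The first term is optimal for fixed $\delta$. The two gradient laws that equal $\pm\sigma e_1/\sqrt\epsilon$ with probability $\epsilon$, and $0$ otherwise, satisfy Assumption 2. They can be contaminated into the same $Q$, and their means are $\pm\sigma\sqrt\epsilon\,e_1$. With linear losses on a segment of length $D$, every algorithm has excess risk at least $\sigma D\sqrt\epsilon/2$ on one of them.

**Corollary 1 (Linear convergence).** Let $F$ be $\mu$-strongly convex on $\mathbb R^d$ with minimizer $w^*$, and let $\mathbb E_P\,x=\nabla F(w)$. Put $s(w)=\sigma+\beta\|w-w^*\|$, where $\sigma\ge0$. Suppose that at every $w$,

$$\mathbb E_P\,xx^\top\preceq s(w)^2I,\qquad P\big(\|x\|>\sqrt r\,s(w)\big)\le\epsilon .$$

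There are absolute constants $c,C>0$ such that the following holds whenever $L\epsilon\le c\,\mu^2/\beta^2$. Given a point within distance $R_0$ of $w^*$, restarted Probe-SGD returns $w$ with

$$\|w-w^*\|\le\max\big\{2^{-K}R_0,\ C\sigma\sqrt{L\epsilon}/\mu\big\}$$

with probability at least $1-p$. It uses $O(Ld)$ memory and $O_L\big(K\log(2K/p)\,r^{1+13/L}/\epsilon\big)$ samples.

**Noiseless setting.** For least squares with standard Gaussian features and exact labels, we have $\sigma=0$, $\mu=1$ and $\beta=\sqrt3$, and we may take $r=d/\epsilon$. The method converges to $w^*$ when a dimension-independent fraction of the samples have arbitrary features and labels.

**Noisy setting.** For $f(w)=\frac12\|w-\xi\|^2$ with $\mathrm{Cov}(\xi)\preceq\sigma^2I$, we have $\mu=\beta=1$, and again we may take $r=d/\epsilon$. For fixed $L$, this gives one-pass robust mean estimation with error $O(\sigma\sqrt\epsilon)$ in $O(d)$ memory.

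## 6 Conclusion and Future Work

Sample selection can give SGD optimal robustness to arbitrary outliers, with a constant-factor overhead in memory and in time per sample. The lowest-loss rule does not achieve this for any $k$. A rule based on a few trained directions does.

The results have three limits. The constant $J_0(L)$ is large, and we make no claim about practical performance. The outlier distribution must stay fixed during one iteration of Algorithm 1, although it may change between iterations. Finally, the sample complexity contains the factor $r^\delta$. We do not know whether a constant number of probes can reduce this factor to a logarithm, or whether plain stochastic ascent on the two-probe objective is nearly optimal.

## 7 Appendix

We use two classical facts.

- **Markov's polynomial inequality.** If $p$ has degree at most $k$ and $|p|\le b$ on $[0,\epsilon]$, then $|p'(0)|\le2k^2b/\epsilon$.
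- **Spherical means.** The average of a continuous subharmonic function over a sphere centered at $z$ is nondecreasing in the radius. In particular, it is at least the value at $z$.

### 7.1 Proofs for Sections 3 and 4

#### Proof of Lemma 1

We have

$$\mathbb E_Q[\omega x]-(1-\epsilon)\nabla F(w)=\epsilon\,\mathbb E_H[\omega x]-(1-\epsilon)\mathbb E_P[(1-\omega)x].$$

For a unit vector $u$, Cauchy–Schwarz and $\epsilon H\le Q$ give

$$\epsilon\,\big|\mathbb E_H[\omega\langle x,u\rangle]\big|\le\sqrt{\epsilon\,\mathbb E_Q[\omega^2\langle x,u\rangle^2]}.$$

Similarly, $|\mathbb E_P[(1-\omega)\langle x,u\rangle]|\le\sigma\sqrt{\mathbb E_P(1-\omega)^2}\le\sigma\sqrt{\mathbb E_P(1-\omega)}$. ∎

#### Proof of Theorem 1

Let $m=\lceil r\rceil$. For $\theta\in[-1,1]^m$, let $P_\theta$ put mass $(1\pm\theta_i)/(2m)$ on the gradient $\pm Ge_i$, for each $i\le m$. It satisfies Assumption 2 and has mean $G\theta/m$.

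For a law $Q$ on these $2m$ points, let $\Gamma(Q)=\mathbb E_Q\mathcal A$. This is a polynomial of degree at most $k$ in the masses of $Q$. Let $b$ be the maximum bias over all $\theta$ and all $H$ supported on these points. The maximum exists by compactness.

Fix $\theta$ and a support point $x$. For $t\in[0,\epsilon]$, the law $(1-t)P_\theta+t\delta_x$ is an $\epsilon$-contamination of $P_\theta$. Hence each coordinate of

$$t\mapsto\Gamma\big((1-t)P_\theta+t\delta_x\big)-G\theta/m$$

is bounded by $b$ on $[0,\epsilon]$. Its derivative at $0$ is therefore at most $2k^2b/\epsilon$ in absolute value.

Now observe that

$$\frac{\partial P_\theta}{\partial\theta_i}=\frac{(\delta_{Ge_i}-P_\theta)-(\delta_{-Ge_i}-P_\theta)}{2m}.$$

By linearity of the derivative, $|\partial_{\theta_i}\Gamma_i(P_\theta)|\le2k^2b/(\epsilon m)$ on the whole cube.

Let $\theta$ be uniform on $\{\pm1\}^m$. The quantity $\mathbb E[\theta_i\Gamma_i(P_\theta)]$ is half the expected change in $\Gamma_i$ as $\theta_i$ goes from $-1$ to $1$. Summing over $i$ gives

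$$\mathbb E\langle\theta,\Gamma(P_\theta)\rangle\le2k^2b/\epsilon .$$

On the other hand, $\|\Gamma(P_\theta)-G\theta/m\|\le b$ gives $\langle\theta,\Gamma(P_\theta)\rangle\ge G-b\sqrt m$. Since $\sqrt m\le2G/\sigma$,

$$b\ge\frac{G}{2G/\sigma+2k^2/\epsilon}\ge\frac14\min\{\sigma,\epsilon G/k^2\}.\qquad∎$$

#### Proof of Theorem 2

The function $\rho_2$ is $C^1$. Its Laplacian is $4$ inside the unit disc and $0$ outside, so it is subharmonic. Let $\zeta$ be uniform on the unit circle. Then

$$\mathbb E_\zeta\,\rho_2(z+s\zeta)-\rho_2(z)\ge s^2\,\mathbf 1\{\|z\|+|s|\le1\},$$

because the left side is always nonnegative and equals $s^2$ when the circle lies in the disc.

Fix a unit vector $u$. For small $t>0$, local maximality gives $\Phi(V+tu\zeta^\top)\le\Phi(V)$ for every $\zeta$. Also $\mathbb E_\zeta\|V+tu\zeta^\top\|_F^2=\|V\|_F^2+t^2$. Averaging over $\zeta$ and dividing by $t^2$ yields

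$$\mathbb E_Q\Big[\langle x,u\rangle^2\,\mathbf 1\{\|V^\top x\|+t|\langle x,u\rangle|\le1\}\Big]\le\lambda .$$

Letting $t\downarrow0$, monotone convergence proves the first claim.

Next, the derivative of $s\mapsto\rho_2(sz)$ is bounded near $s=1$, uniformly in $z$, and equals $2\min\{\|z\|^2,1\}$ at $s=1$. Since $s\mapsto\Phi(sV)$ is stationary at $s=1$,

$$\lambda\|V\|_F^2=\mathbb E_Q\min\{\|V^\top x\|^2,1\}\le\sigma^2\|V\|_F^2+\epsilon .$$

This is the second claim.

For $\lambda=2\sigma^2$, we get $P(\|V^\top x\|\ge1)\le\sigma^2\|V\|_F^2\le\epsilon$. Lemma 1 then gives the bias bound. ∎

#### Proof of Lemma 2

The Laplacian of $\log(1+\|z\|^2)$ on $\mathbb R^2$ is $4/(1+\|z\|^2)^2$. For a unit vector $u$, adding the second derivatives of $\tilde\Phi$ along $ue_1^\top$ and $ue_2^\top$ gives

$$4\,\mathbb E_Q[\omega^2\langle x,u\rangle^2]-8\sigma^2\le4\sigma^2 .$$

So $\mathbb E_Q[\omega^2xx^\top]\preceq3\sigma^2I$.

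Let $s=\sigma\|V\|_F$. Then $\mathbb E_P[1-\omega]\le s^2$, and

$$-s\sqrt\epsilon\le\langle\nabla\tilde\Phi(V),V\rangle=2\,\mathbb E_Q[1-\omega]-4s^2\le2\epsilon-2s^2 .$$

Thus $s\le1.3\sqrt\epsilon$. By Lemma 1, the bias is at most $(\sqrt3+1.3)\sigma\sqrt\epsilon$. ∎

### 7.2 Proofs for Section 5

Throughout, "for large $J$" means for $J\ge J_0(L)$.

#### Proof of Lemma 3

One run of the inner loop maps $y$ to $Ay$, where $A$ is a product of $B$ independent matrices $I-h\,\omega(x)xx^\top$. Since $hG^2\le J^{-3}$, each factor is a symmetric contraction. Hence $\|A\|\le1$. Reversing the order of the factors shows that $A^\top$ has the same law as $A$. The mean is

$$\bar A=\mathbb EA=(I-h\Sigma)^B,\qquad 0\preceq\bar A\preceq I .$$

Let $U_j=(I-A_j)\cdots(I-A_1)$, with independent copies $A_i$ of $A$. Then $X=(1+a)^{j-J}U_jU_j^\top$.

**Noise of one run.** Let $y_0=y,y_1,\dots,y_B=Ay$ be the iterates of the inner loop, and write $\omega_b=\omega(x_b)$. Then

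$$(A-\bar A)y=\sum_{b=1}^B(I-h\Sigma)^{B-b}\,h\,(\Sigma-\omega_bx_bx_b^\top)\,y_{b-1}.$$

The summands are martingale differences. The $b$-th has second moment at most $h^2G^2\,\mathbb E[\omega_b\langle x_b,y_{b-1}\rangle^2]$. Moreover,

$$h\,\omega_b\langle x_b,y_{b-1}\rangle^2\le\|y_{b-1}\|^2-\|y_b\|^2 .$$

Summing over $b$ gives

$$\mathbb E\|(A-\bar A)y\|^2\le hG^2\|y\|^2\le J^{-3}\|y\|^2.\tag{2}$$

**Part 1.** For a fixed unit vector $y$, let $e=\|(A^\top-\bar A)y\|$. Then $0\le e\le2$, and $\mathbb Ee\le J^{-3/2}$ by (2). Since $(1+e)^4\le1+40e$ on $[0,2]$,

$$\mathbb E\|(I-A^\top)y\|^4\le\mathbb E(1+e)^4\le1+40J^{-3/2}.$$

Applying this to the independent factors of $U_j^\top$ in turn gives

$$\mathbb E\|U_j^\top u\|^4\le(1+40J^{-3/2})^J\|u\|^4\le2\|u\|^4$$

for large $J$. Part 1 follows because $u^\top Xu\le\|U_j^\top u\|^2$.

**Part 2.** Keeping only the term $j=J$,

$$M\succeq\tfrac1J\,\mathbb E[U_JU_J^\top]\succeq\tfrac1J(\mathbb EU_J)(\mathbb EU_J)^\top=\tfrac1J(I-\bar A)^{2J}.$$

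On an eigenvector of $\Sigma$ with eigenvalue $t>\Lambda$, the eigenvalue of $\bar A$ is at most $e^{-Bht}\le1/J$. Since $(1-1/J)^{2J}\ge1/16$, part 2 follows.

**Part 3.** Let $\Pi_{\rm lo}$ project onto the eigenvectors of $\Sigma$ with eigenvalue $t\le(1-2\alpha)\Lambda$. For these eigenvalues and large $J$,

$$(1-ht)^B\ge\exp\Big(-\frac{Bht}{1-J^{-3}}\Big)\ge J^{-(1-\alpha)}=a .$$

Put $p_j=\mathbb E\|\Pi_{\rm lo}U_j\|_F^2$ and $q_j=\mathbb E\|U_j\|_F^2$. The matrix $A_{j+1}-\bar A$ is centered and independent of $U_j$, and $\Pi_{\rm lo}$ commutes with $\bar A$. So (2) gives

$$p_{j+1}\le(1-a)^2p_j+J^{-3}q_j .$$

Since $\|A\|_F^2\le d$, we also have

$$p_1\le\mathbb E\|I-A\|_F^2\le2\operatorname{tr}(I-\bar A)\le2Bh\operatorname{tr}\Sigma\le2G^2\log J/\Lambda .$$

Let $\bar p=\sum_{j=1}^J(1+a)^jp_j$ and $\bar q=\sum_{j=1}^J(1+a)^jq_j$. Using $(1+a)(1-a)^2\le1-a$ and $a\le1$,

$$\bar p\le2p_1+(1-a)\bar p+2J^{-3}\bar q .$$

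Rearrange and multiply by $(1+a)^{-J}/(aJ)$. Since $aJ=J^\alpha\ge1$ and $(1+a)^{-J}\le e^{-J^\alpha/2}$,

$$\operatorname{tr}(\Pi_{\rm lo}M)\le2J^{-2}\operatorname{tr}M+\frac{4G^2\log J}{\Lambda}\,e^{-J^\alpha/2}.$$

Recall that $G^2=\sigma^2J^L$. For large $J$, the right side is at most $\alpha\operatorname{tr}M+\sigma^2J^{-3}/\Lambda$. Finally, $\Sigma\succeq(1-2\alpha)\Lambda(I-\Pi_{\rm lo})$, so

$$\operatorname{tr}(M\Sigma)\ge(1-2\alpha)(1-\alpha)\Lambda\operatorname{tr}M-\sigma^2J^{-3}.$$

This implies part 3. ∎

#### Proof of Lemma 4

**Notation.** Write $\gamma=\gamma_\ell$, $\Lambda=\Lambda_{\ell-1}$, $N=J^8$ and $\bar\tau=G^2J^{1-\ell}$. Then $\gamma\bar\tau=\epsilon J^{-5}$ and $\bar\tau\ge\sigma^2$.

For the analysis, let the layer run for all $N$ updates. Let $V^{(n)},\omega_n,\Sigma_n,M_n$ be the values of $V_\ell,\omega,\Sigma,M$ after $n$ updates. The algorithm returns $V^{(n)}$ for an independent uniform $n<N$.

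The earlier layers are frozen and $V^{(0)}=0$. Hence $\omega_n\le\omega_0$ and $\Sigma_n\preceq\Sigma_0$. Let $\Pi$ project onto the eigenvectors of $\Sigma_0$ with eigenvalue above $\Lambda$, and set

$$\phi(x)=\|\Pi x\|^2,\qquad\tau=\mathbb E_Q[\omega_0\phi]=\tau_\Lambda(\Sigma_0).$$

By hypothesis, $\mathbb E\tau\le\bar\tau$.

**The potential.** For $z\in\mathbb R^3$, define

$$\rho_3(z)=\begin{cases}\|z\|^2&\|z\|\le2,\\ 12-16/\|z\|&\|z\|>2.\end{cases}$$

This function is $C^1$, with Laplacian $6$ inside the ball of radius $2$ and $0$ outside. So it is subharmonic. It also satisfies $0\le\rho_3(z)\le\min\{\|z\|^2,12\}$.

If $\|z\|\le1$ and $|s|\le1$, its mean over the sphere of radius $|s|$ around $z$ is $\rho_3(z)+s^2$. Monotonicity of spherical means therefore gives, for all $z$ and $s$,

$$\mathbb E_\zeta\,\rho_3(z+s\zeta)-\rho_3(z)\ge\mathbf 1\{\|z\|\le1\}\min\{s^2,1\}.\tag{3}$$

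Define

$$\Psi(V)=\mathbb E_Q\big[\omega_0(x)\,\big(1+\gamma J^4\phi(x)\big)\,\rho_3(V^\top x)\big].$$

Then $\Psi(0)=0$. Bounding the inliers, the outliers and the term containing $\phi$ separately,

$$\Psi(V)\le\sigma^2\|V\|_F^2+12\epsilon+12\gamma J^4\tau.\tag{4}$$

**Gain from one update.** Condition on everything up to $V^{(n)}$, and let $X$ be the covariance of the next direction. Fix a point $x$ and put $S=x^\top Xx$. Given $X$, the score $V^\top x$ moves by $\sqrt{\gamma S}\,Z\zeta$, where $Z\sim N(0,1)$. We have

$$\mathbb E\min\{\gamma SZ^2,1\}\ge\min\{\gamma S,1\}\,\mathbb E\min\{Z^2,1\}\ge\tfrac12\min\{\gamma S,1\}.$$

Checking the cases $\gamma S\le1$ and $\gamma S>1$ shows that

$$(1+\gamma J^4\phi)\min\{\gamma S,1\}\ge\gamma\min\{S,J^4\phi\}.$$

Combining these with (3),

$$\mathbb E\,\Psi(V^{(n+1)})-\Psi(V^{(n)})\ge\frac\gamma2\,\mathbb E_X\mathbb E_Q\big[\omega_n\min\{S,J^4\phi\}\big].\tag{5}$$

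Let $S_\parallel$ and $S_\perp$ be the values of the quadratic form $X$ at $\Pi x$ and at $(I-\Pi)x$. Then $S\le(1+\alpha)S_\perp+(2/\alpha)S_\parallel$, so

$$\min\{S,J^4\phi\}\ge S-(1+\alpha)S_\perp-\big(2S_\parallel/\alpha-J^4\phi\big)_+ .$$

We treat the three terms in turn.

- By definition, $\mathbb E_X\mathbb E_Q[\omega_nS]=\operatorname{tr}(M_n\Sigma_n)$.
- Since $\Sigma_n\preceq\Sigma_0$, we have $(I-\Pi)\Sigma_n(I-\Pi)\preceq\Lambda I$. Hence $\mathbb E_X\mathbb E_Q[\omega_nS_\perp]\le\Lambda\operatorname{tr}M_n$.
- The last term vanishes if $\phi=0$. Otherwise use $(v-c)_+\le v^2/(4c)$ and the bound $\mathbb E_XS_\parallel^2\le2\phi^2$ from part 1 of Lemma 3. The expectation of this term over $X$ is at most $2\phi/(\alpha^2J^4)$.

So the right side of (5) is at least

$$\frac\gamma2\Big(\operatorname{tr}(M_n\Sigma_n)-(1+\alpha)\Lambda\operatorname{tr}M_n-\frac{2\tau}{\alpha^2J^4}\Big).\tag{6}$$

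**Summing the gains.** Now take expectations over all the randomness, and define

$$\mathcal S=\gamma\sum_{n<N}\mathbb E\operatorname{tr}(M_n\Sigma_n),\qquad\mathcal V=\gamma\sum_{n<N}\mathbb E\operatorname{tr}M_n .$$

The sequence $V^{(n)}$ is a martingale, because $\zeta$ is centered and independent. Hence $\mathbb E\|V^{(n)}\|_F^2\le\mathcal V$ for all $n\le N$.

Sum (6) over $n<N$, compare with (4), and use $2\sigma^2\le\alpha\Lambda$. For large $J$, this gives

$$\mathcal S\le(1+2\alpha)\Lambda\mathcal V+24\epsilon+\frac{24\epsilon}{J}+\frac{2\epsilon}{\alpha^2J}\le(1+2\alpha)\Lambda\mathcal V+25\epsilon.\tag{7}$$

For a lower bound, apply part 3 of Lemma 3 with threshold $\Lambda_\ell=(1+10\alpha)\Lambda$. We have $(1-3\alpha)(1+10\alpha)\ge1+5\alpha$ and $\gamma N\sigma^2J^{-3}\le\epsilon$. Therefore

$$\mathcal S\ge(1+5\alpha)\Lambda\mathcal V-\epsilon.\tag{8}$$

Together, (7) and (8) give $\Lambda\mathcal V\le9\epsilon/\alpha$, and then (7) gives $\mathcal S\le12\epsilon/\alpha$. Since $\sigma^2\le\alpha\Lambda/2$, we obtain

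$$\sigma^2\,\mathbb E\|V_\ell\|_F^2\le\sigma^2\mathcal V\le5\epsilon .$$

Finally, by part 2 of Lemma 3 and the uniform choice of the stopping index,

$$\mathbb E\,\tau_{\Lambda_\ell}(\Sigma)=\frac1N\sum_{n<N}\mathbb E\,\tau_{\Lambda_\ell}(\Sigma_n)\le\frac{16J\,\mathcal S}{\gamma N}\le\frac{192\,\bar\tau}{\alpha J^2}\le\frac{\bar\tau}{J}$$

for large $J$. ∎

#### Proof of Theorem 3

Initially $\tau_{\Lambda_0}(\Sigma)\le\operatorname{tr}\Sigma\le G^2$, so Lemma 4 applies to each layer in turn. At the end, $\mathbb E\,\tau_{\Lambda_L}(\Sigma)\le G^2J^{-L}=\sigma^2$. Also

$$\Lambda_L=40L\sigma^2\Big(1+\frac1{2L}\Big)^L\le66L\sigma^2 .$$

Since $\|\Sigma\|\le\Lambda_L+\tau_{\Lambda_L}(\Sigma)$, the first bound follows.

For the second,

$$\mathbb E\,P(\omega=0)\le\epsilon+\sum_{\ell=1}^L\sigma^2\,\mathbb E\|V_\ell\|_F^2\le6L\epsilon .$$

For the third, use Lemma 1, the triangle inequality in $L^2$, and $\|\nabla F(w)\|\le\sigma$. The root mean square error is at most

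$$(\sqrt{67}+\sqrt6)\,\sigma\sqrt{L\epsilon}+\epsilon\sigma\le12\,\sigma\sqrt{L\epsilon}.$$

There are at most $LJ^8$ calls to Direction. Each reads at most $JB\le J^5r$ samples, so the total is at most $LJ^{13}r=L\,r^{1+13/L}$. The algorithm stores the probes, $y$, $y'$, the current gradient and a few counters. Evaluating $\omega$ takes $O(Ld)$ time. ∎

#### Proof of Theorem 4

The function $F$ is $\sigma$-Lipschitz on $\mathcal W$, so the risk bound is trivial if $L\epsilon>1$. Assume $L\epsilon\le1$.

Condition on $w_t$, and let $m_t=\mathbb E_Q[\omega x]$ for the probes trained at step $t$. Given the probes, $\hat g_t$ has mean $m_t$ and total variance at most $G^2/r=\sigma^2$. Theorem 3 gives

$$\big\|\mathbb E[\hat g_t\mid w_t]-\nabla F(w_t)\big\|\le12\sigma\sqrt{L\epsilon},$$

$$\mathbb E\big[\|\hat g_t\|^2\mid w_t\big]\le\sigma^2+2\sigma^2+288L\epsilon\,\sigma^2\le291\sigma^2 .$$

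Let $w^*$ minimize $F$ over $\mathcal W$. Projection is nonexpansive, so

$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\eta\langle\hat g_t,w_t-w^*\rangle+\eta^2\|\hat g_t\|^2 .$$

Taking expectations, summing over $t$ and using convexity,

$$\mathbb EF(\bar w)-F(w^*)\le\frac{D^2}{2\eta T}+\frac{291}{2}\eta\sigma^2+12\sigma D\sqrt{L\epsilon}.$$

With the stated $\eta$, the first two terms sum to at most $18\sigma D/\sqrt T$. The resource bounds follow from Theorem 3. ∎

#### Proof of Corollary 1

Suppose the current point is within distance $R$ of $w^*$, and let $\mathcal W$ be the ball of radius $R$ around it. On this ball, Assumption 2 holds with $\sigma$ replaced by $\sigma+2\beta R$ and with the same $r$.

Apply Theorem 4 with $D=2R$ and $T=\lceil1/\epsilon\rceil$. By strong convexity,

$$\mathbb E\|\bar w-w^*\|^2\le\frac{120\,(\sigma+2\beta R)\,R\,\sqrt{L\epsilon}}{\mu}.$$

For suitable absolute constants $c$ and $C$, this is at most $R^2/16$ whenever $R\ge C\sigma\sqrt{L\epsilon}/\mu$. In that case $\mathbb E\|\bar w-w^*\|\le R/4$.

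Average the outputs of $m=\lceil32\log(2K/p)\rceil$ independent runs, which needs one more stored vector. Each distance $\|\bar w-w^*\|$ lies in $[0,2R]$. By the triangle inequality and Hoeffding's inequality, the average is within $R/2$ of $w^*$ except with probability $e^{-m/32}\le p/K$.

Start with $R=R_0$ and repeat, halving $R$ each time. Stop after $K$ phases, or as soon as $R<C\sigma\sqrt{L\epsilon}/\mu$. A union bound over the phases completes the proof. ∎
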